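\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ca}{{\mathcal A}}
\newcommand{\cd}{{\mathcal D}}
\newcommand{\ch}{{\mathcal H}}
\newcommand{\cl}{{\mathcal L}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\val}{Val}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\maj}{MAJ}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Hardness of refuting random 3SAT makes learning hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Daniely, Linial and Shalev-Shwartz showed that if random 3CNF formulas are hard to refute, then efficient learners for a natural class need more examples than inefficient ones. The gap they obtain is at most a factor of $\sqrt n$. Proofs that \emph{no} polynomial number of examples suffices have needed other assumptions, which are either cryptographic or concern constraints of arbitrarily large width.

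We show that the original assumptions are enough, when they are made against polynomial-size circuits. Feige's assumption, on 3CNF formulas with linearly many clauses, implies that Boolean formulas and finite automata cannot be learned efficiently, even improperly. Hardness with $n^{1+\mu}$ clauses, for any one $\mu>0$, implies the same for DNF formulas, for intersections of halfspaces, and for agnostic learning of halfspaces. The proofs amplify a small computational-statistical gap into a superpolynomial one. They also yield a dichotomy for non-uniform learners: either circuits cannot be learned efficiently, or every efficiently evaluable class with $s$-bit descriptions can be learned efficiently and agnostically from $O(s/\epsilon^2)$ examples.
\end{abstract}

\section{Introduction}

Most of the basic classes of learning theory can be learned from few examples, yet no efficient algorithm is known to learn them. It is difficult to explain this by a reduction. An improper learner may output any efficiently computable hypothesis, and there is evidence that the usual reductions from NP-hard problems cannot handle this freedom \cite{ABX08}.

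Daniely, Linial and Shalev-Shwartz \cite{DLS13} found a way around the difficulty. They start from Feige's assumption \cite{Feige02} that random 3CNF formulas with $n$ variables and $O(n)$ clauses are hard to refute. Turning each clause into an example, they show that halfspaces over $3$-sparse vectors cannot be learned efficiently and agnostically from $O(n)$ examples. If refutation stays hard with $n^{1+\mu}$ clauses, the bound becomes $n^{1+\mu}$. The argument says nothing about a learner that takes more examples than the formula has clauses, and formulas with a large constant times $n^{1.5}$ clauses can be refuted efficiently \cite{FO07}. Subsequent work therefore changed the assumption. We return to the original one and ask:

\begin{quotation}
\noindent{\em Question 1:} Does the hardness of refuting random 3CNF formulas imply that natural classes are hard to learn from {\em any} polynomial number of examples?
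\end{quotation}
This paper makes two contributions.
\begin{itemize}
\item We answer Question 1 positively, for refutation by polynomial-size circuits. To our knowledge, Feige's assumption was not known to imply a superpolynomial lower bound for improperly learning any class, including the class of all polynomial-size circuits.
\item We give a general method that combines many instances of a refutation problem, each with few constraints, into one learning problem with many examples and a short target hypothesis.
\end{itemize}
In more detail, we prove the following.
\begin{enumerate}
\item Under Feige's assumption, Boolean formulas and deterministic finite automata cannot be learned efficiently (Theorem \ref{thm:main}).
\item If the assumption of \cite{DLS13} holds with $n^{1+\mu}$ clauses for some $\mu>0$, however small, then DNF formulas and intersections of halfspaces cannot be learned efficiently. Neither can conjunctions and halfspaces in the agnostic model. For halfspaces over $k$-sparse vectors in dimension $N$, efficient learners need $N^{\Omega(\mu\log k)}$ examples when $k$ is a large constant, although the VC dimension is $N+1$ (Theorem \ref{thm:dnf}).
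\item Suppose that circuits can be learned efficiently, from any polynomial number of noiseless examples. Then every efficiently evaluable class with $s$-bit descriptions can be learned efficiently and agnostically from $O(s/\epsilon^2)$ examples (Theorem \ref{thm:upper}). So one class for which efficiency costs more than a constant factor over Occam's bound is enough to make circuits hard to learn.
\end{enumerate}
The table compares the refutation assumptions that are used.

\begin{center}
\begin{tabular}{lll}
\hline
Learning problem & Assumption in \cite{DS16} & Assumption here\\
\hline
formulas, automata & $K$-SAT, $n^{f(K)}$ clauses, $f(K)\to\infty$ & 3SAT, $O(n)$ clauses\\
DNF, intersections of halfspaces & the same & 3SAT, $n^{1+\mu}$ clauses\\
agnostic conjunctions, halfspaces & the same & 3SAT, $n^{1+\mu}$ clauses\\
\hline
\end{tabular}
\end{center}

The results have two limitations. First, the reductions are non-uniform. Throughout the paper ``efficient'' means computed by polynomial-size circuits, whereas \cite{Feige02,DLS13,DS16} state their assumptions for polynomial-time algorithms. Second, item 2 needs $\mu>0$. We do not derive the hardness of DNF from linearly many clauses.

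\subsection{Earlier approaches, the obstacle, and our technique}

The classical lower bounds for improper learning are cryptographic \cite{KV94,KS09}. More recent ones rest on local pseudorandom generators of polynomial stretch \cite{AR16,DV21} or on subexponential hardness of LWE \cite{Vardi26}. In the line of work that uses refutation, \cite{DLS14} obtained superpolynomial bounds from a broad assumption on random constraint satisfaction problems, which turned out to be false \cite{AOW15}. Daniely and Shalev-Shwartz \cite{DS16} then proved that DNF is hard to learn, assuming that for every $c$ there is a $K$ for which random $K$-SAT with $n^c$ clauses is hard to refute. Theirs is the closest earlier result. Daniely \cite{Daniely16} used a similar assumption on $K$-XOR for halfspaces, and a version of the $K$-SAT assumption is used in the recent work \cite{LRZ26}. In all these refutation arguments, the assumption itself supplies more constraints than the learner can read. The known equivalences of learning with refutation \cite{Vadhan17,KL18} and with breaking hitting set generators \cite{Nanashima20} likewise involve an arbitrarily large polynomial number of constraints. Blanc, Koch, Strassle and Tan \cite{BKST25} derive polynomial gaps from exponential worst-case hardness of NP. Their gaps are measured against the VC dimension and not the description length, so item 3 does not apply to them.

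In cryptography a small stretch is easily made large, by using the output of a generator as seeds for further copies of it \cite{GGM86}. This applies to 3XOR if one assumes that a specific planted distribution is pseudorandom \cite{Alekhnovich03,AIK08}. Hardness of refutation gives much less. It says that every efficient algorithm that certifies most formulas also wrongly certifies \emph{some} nearly satisfiable formula. It provides no way to produce such a formula from a seed, and it is not known to imply that one-way functions exist. For the related demi-bit generators, the known amplification reaches only a sublinear additive stretch \cite{TZ24}.

We avoid generating the formulas. We take arbitrary nearly satisfiable instances, and \emph{encrypt} the assignment of each one, using right-hand sides of earlier instances as a one-time pad. The ciphertexts are placed in the examples. This is allowed, because a PAC learner must work for every distribution, samplable or not. A short key opens the first instances, these open the next ones, and so on. A hybrid argument shows that a learner distinguishes every distribution on nearly satisfiable instances from random. The minimax theorem, used as in \cite{Impagliazzo95}, and an algorithmic concentration theorem \cite{EMM20} then produce a single refutation algorithm. To keep the target hypothesis simple we decrypt with errors and correct them by majority votes, in the manner of von Neumann \cite{vN56}.

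\section{Background and notation}

We write $\dist$ for Hamming distance, $\oplus$ for addition modulo $2$, and $\log$ for the base $2$ logarithm. The size of a circuit counts its inputs and outputs as well as its gates. An {\em efficient algorithm} is a family of randomized circuits of polynomial size. Labels are in $\bits$ or in $\{\pm1\}$, as convenient.

\subsection{Learning algorithms}

For a distribution $\cd$ on labeled examples, let $\Err_\cd(h)=\Pr_{(x,y)\sim\cd}(h(x)\ne y)$ and $\Err_\cd(\ch)=\min_{h\in\ch}\Err_\cd(h)$. For a sample $Z$, the notation $\Err_Z$ refers to the uniform distribution on $Z$. An algorithm {\em agnostically learns $\ch_N$ to accuracy $\epsilon$ using $q$ examples} if, for every $\cd$, given $q$ independent examples it returns with probability at least $9/10$ a circuit $h$ with $\Err_\cd(h)\le\Err_\cd(\ch_N)+\epsilon$. It {\em learns} $\ch_N$ if this holds whenever $\Err_\cd(\ch_N)=0$. It is efficient if its size is $\poly(N,1/\epsilon)$. The hypothesis $h$ need not belong to $\ch_N$.

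We consider these classes over $\bits^N$: {\em circuits} with at most $N$ gates, {\em Boolean formulas} over $\wedge,\vee,\neg$ with at most $N$ leaves, deterministic {\em automata} with at most $N$ states, DNF formulas with at most $r(N)$ terms, intersections of at most $r(N)$ halfspaces, conjunctions, and halfspaces. As in \cite{DLS13}, $\ch_{N,k}$ is the class of affine halfspaces over the vectors of $\{-1,0,1\}^N$ with at most $k$ non-zero coordinates.

We use a learner only through the following test, which is the argument of \cite{DLS13}.

\begin{lemma}\label{lem:test}
Let $0<\gamma\le1/4$, and let $\cl$ learn $\ch_N$ to accuracy $\gamma$ using $q$ examples. Given a sample $Z$ of size $M\ge q/\gamma$, run $\cl$ on $q$ examples drawn from $Z$ with replacement, and accept if the output $h$ satisfies $\Err_Z(h)\le\frac12-\gamma$.
\begin{enumerate}
\item The test accepts with probability at least $9/10$ if $\Err_Z(\ch_N)=0$. If $\cl$ is agnostic, the same holds whenever $\Err_Z(\ch_N)\le\frac12-2\gamma$.
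\item If the vector of labels is uniform and independent of the instances, the test accepts with probability at most $e^{-\gamma^2M/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first part is the guarantee of $\cl$. For the second, condition on the instances, the examples drawn and the coins of $\cl$. There are $M'\ge(1-\gamma)M$ examples that were not drawn, and $h$ errs on each of them independently with probability $1/2$. Acceptance requires at most $M/2-\gamma M\le M'/2-\gamma M/2$ such errors. Now apply Hoeffding's inequality.
\end{proof}

\subsection{Refuting random 3SAT formulas}

A random 3CNF formula with $n$ variables and ratio $\Delta$ has $m=\lceil\Delta n\rceil$ independent clauses. Each clause has three distinct random variables with independent uniform signs. Let $\val(\phi)$ be the largest fraction of the clauses of $\phi$ that one assignment satisfies. An algorithm {\em $\epsilon$-refutes} random 3CNF with ratio $\Delta$ if it has two properties.
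\begin{itemize}
\item {\em Soundness:} on every $\phi$ with $\val(\phi)\ge1-\epsilon$, it outputs ``exceptional'' with probability at least $3/4$.
\item {\em Completeness:} on a random $\phi$, it outputs ``typical'' with probability $1-o(1)$.
\end{itemize}
The next two assumptions are Conjectures 2.1 and 2.2 of \cite{DLS13}, with our meaning of ``efficient''.

\begin{assumption}[R3SAT \cite{Feige02}]\label{ass:feige}
For every $\epsilon>0$ and all sufficiently large integers $\Delta$, random 3CNF with ratio $\Delta$ cannot be $\epsilon$-refuted efficiently.
\end{assumption}

\begin{assumption}[$\mu$-R3SAT \cite{DLS13}]\label{ass:mu}
For every $\epsilon>0$ and all sufficiently large integers $\Delta$, random 3CNF with ratio $\Delta n^\mu$ cannot be $\epsilon$-refuted efficiently.
\end{assumption}

The {\em exact} $\mu$-R3SAT assumption is the stronger statement with $\epsilon=0$. It says that it is hard to certify unsatisfiability, and it is the form of assumption that \cite{DS16} makes for $K$-SAT.

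\subsection{Concentration of measure}

We need the following result of Etesami, Mahloujifar and Mahmoody.

\begin{theorem}[{\cite[Theorem 1.1]{EMM20}}]\label{thm:emm}
There is a randomized algorithm that receives $\alpha,\delta\in(0,1)$, a point $u\in\bits^m$ and a membership oracle for a set $B\subseteq\bits^m$, runs in time $\poly(m/\alpha\delta)$, and has the following property. If $|B|\ge\alpha2^m$ and $u$ is uniform, then with probability at least $1-\delta$ it outputs a point of $B$ at distance $O\big(\sqrt{m\log(1/\alpha\delta)}\big)$ from $u$.
\end{theorem}

\section{Lower bounds for learning formulas, DNFs and halfspaces}\label{sec:lower}

\begin{theorem}[main]\label{thm:main}
If the R3SAT assumption holds, then no efficient algorithm learns Boolean formulas, and no efficient algorithm learns automata.
\end{theorem}

\begin{theorem}\label{thm:dnf}
Suppose that the $\mu$-R3SAT assumption holds for some $0<\mu<1/2$.
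\begin{enumerate}
\item For every $\delta>0$, no efficient algorithm learns DNF formulas with $N^\delta$ terms, or intersections of $N^\delta$ halfspaces. Under the exact $\mu$-R3SAT assumption, $N^\delta$ can be replaced by any $r(N)\to\infty$.
\item For every $c\ge1$ there are $k=2^{O(c/\mu)}$ and $\gamma>0$ such that no efficient algorithm agnostically learns $\ch_{N,k}$ to accuracy $\gamma$ using $O(N^c)$ examples.
\item No efficient algorithm agnostically learns conjunctions, or halfspaces over $\bits^N$.
\end{enumerate}
\end{theorem}

{\em Proof idea:} It suffices to refute systems $Aw=b$ of $m$ equations modulo $2$, each in three of $n$ variables. If such a system is nearly satisfiable, then the $n$ bits of $w$ nearly determine the $m$ bits of $b$. If refutation is hard, then $b$ nevertheless looks random, so it can serve as a one-time pad. It is long enough to hide three copies of the assignments of $D\approx m/3n$ further systems. We arrange systems in $t$ layers, each $D$ times larger than the one before, and hide the first layer under a truly random key of $3n^2$ bits.

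The holder of the key can recover most right-hand sides of the last layer. A right-hand side is the sum of three variables, and a variable is the majority of its three decrypted copies. The majority reduces an error rate $\eta$ to $O(\eta^2)$, so errors do not accumulate. We obtain more than $D^t$ random-looking labels, each given by a formula in $9^t$ key bits. The base $9$ is fixed, while $D$ is as large as we like. Hence the number of labels can be made any desired power of the size of the target hypothesis. When $D\approx n^\mu$, a constant number of layers suffices, and the target can be written as a DNF formula.

Section \ref{sec:chain} proves, for an arbitrary refutation problem, that an algorithm which detects the structure in such labels yields a refutation algorithm. Sections \ref{sec:xor} and \ref{sec:layers} specialize to 3SAT, and Section \ref{sec:proofs} completes the proofs.

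\subsection{Chaining instances of a refutation problem}\label{sec:chain}

Let $\ca$ be a set of strings of a common length, and let $Y\subseteq\ca\times\bits^m$ be non-empty. In a pair $(A,b)$ we call $A$ the {\em left-hand side} and $b$ the {\em right-hand side}. Fix a {\em witness} $z(A,b)\in\bits^\sigma$ for each pair in $Y$. The witness need not be efficiently computable.

We use {\em nodes} $0,1,\ldots,T$. Node $0$ has $\kappa$ {\em positions}, and each other node has $m$ positions. A {\em wiring} gives each node $j\ge1$ a list $I_j$ of $\sigma$ positions that belong to nodes before $j$, such that no position occurs twice in $I_1,\ldots,I_T$. A position that occurs in no list is {\em free}.

Fix a distribution on wirings, and let $(A_1,b_1),\ldots,(A_T,b_T)\in Y$ have witnesses $z_1,\ldots,z_T$. Draw a wiring and, independently, a uniform {\em key} $b_0\in\bits^\kappa$. Write $b_j$ in the positions of node $j$, and denote by $b[p]$ the bit in position $p$. The {\em real transcript} consists of
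\begin{itemize}
\item the wiring and the left-hand sides $A_1,\ldots,A_T$;
\item the {\em ciphertexts} $\xi_j=z_j\oplus(b[p])_{p\in I_j}$ for $j=1,\ldots,T$;
\item the bits $b[p]$ in the free positions.
\end{itemize}
The {\em ideal transcript} is obtained in the same way after replacing $b_1,\ldots,b_T$ by independent uniform strings, keeping the $A_j$ and the $z_j$. In the ideal transcript, given the wiring, the bits of the ciphertexts and the free bits are all independent and uniform.

A {\em test} is a distribution on circuits with one output. We say that $Y$ is {\em $S$-testable}, for $S\ge2$, if there are a distribution on wirings and a test such that, for every sequence in $Y^T$,
\[
\Pr(\text{the real transcript is accepted})\ \ge\ \Pr(\text{the ideal transcript is accepted})+\tfrac12 ,
\]
and $S$ bounds $T$, $m$, the length of the transcript and the size of the circuits.

\begin{theorem}\label{thm:chain}
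If $Y$ is $S$-testable, then there are a randomized circuit $R$ of size $S^{O(1)}$ and a number $\rho=O(\sqrt{m\log S})$ with the following properties. The implied constants are absolute.
\begin{itemize}
\item If $(A,b')\in Y$ for every $b'$ with $\dist(b,b')\le\rho$, then $R(A,b)$ is always ``exceptional''.
\item For every $A\in\ca$ and uniform $u\in\bits^m$, $R(A,u)$ is ``typical'' with probability at least $1-1/S$.
\end{itemize}
\end{theorem}

\begin{proof}
For a function $f$ on $\ca\times\bits^m$, write $\bar f(A)=\E_uf(A,u)$ with $u$ uniform.

{\em Step 1: a distinguisher for each distribution.} We claim that for every distribution $\nu$ on $Y$ there is a circuit $f$ of size $O(S)$ with
\begin{equation}\label{eq:adv}
\E_{(A,b)\sim\nu}\big[f(A,b)-\bar f(A)\big]\ \ge\ \frac1{2S}.
\end{equation}
Draw the $T$ pairs independently from $\nu$. In experiment $j$, replace $b_1,\ldots,b_j$ by independent uniform strings, keep all left-hand sides and witnesses, and form the transcript. Let $\pi_j$ be the probability that it is accepted. Then $\pi_0-\pi_T\ge1/2$, so $\pi_{j-1}-\pi_j\ge1/(2S)$ for some $j$.

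In experiments $j-1$ and $j$, every node before $j$ holds a fresh uniform string. The bits in $I_j$ are therefore uniform, and they enter the transcript only through $\xi_j$. So in both experiments we may replace $\xi_j$ by an independent uniform string without changing the distribution of the transcript. After this replacement $z_j$ is not used. The transcript is now the same function of $(A_j,b_j,\omega)$ in experiment $j-1$ as it is of $(A_j,u,\omega)$ in experiment $j$. Here $u$ is uniform, and $\omega$ collects all the other random choices and is independent of $(A_j,b_j,u)$.

Fix $\omega$ and the circuit chosen by the test so that the difference in acceptance probabilities stays at least $1/(2S)$. Every bit of the transcript is then a constant, a bit of the left-hand side of node $j$, or a possibly negated bit of its right-hand side. This gives the circuit $f$.

{\em Step 2: one distinguisher for all of $Y$.} Consider the finite zero-sum game in which one player picks a circuit $f$ of the above size, the other picks $(A,b)\in Y$, and the payoff is $f(A,b)-\bar f(A)$. By \eqref{eq:adv} and the minimax theorem, some distribution on circuits has expected payoff at least $1/(2S)$ against every member of $Y$. Put $\theta=1/(16S)$. Since $|Y|\le4^S$, Hoeffding's inequality and a union bound give $O(S^3)$ circuits whose average $F$ satisfies
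\[
F(A,b)\ \ge\ \bar F(A)+4\theta\qquad\text{for all }(A,b)\in Y.
\]
In the same way, there are $O(S^3)$ strings $u$ such that the average $\hat F(A)$ of $F(A,u)$ over them is within $\theta$ of $\bar F(A)$ for every $A$. Define
\[
B_A=\{b\in\bits^m\mid F(A,b)\le\hat F(A)+2\theta\}.
\]
Membership in $B_A$ is decided from $(A,b)$ by a circuit of size $S^{O(1)}$. If $b\in B_A$, then $F(A,b)\le\bar F(A)+3\theta$, so $(A,b)\notin Y$. Also, $B_A$ contains every $b$ with $F(A,b)\le\bar F(A)+\theta$. As $0\le F\le1$, Markov's inequality shows that $B_A$ has density at least $\theta/(\bar F(A)+\theta)\ge\theta/2$.

{\em Step 3: refuting almost every right-hand side.} On input $(A,b)$, the circuit $R$ runs the algorithm of Theorem \ref{thm:emm} on $b$ and $B_A$, with $\alpha=\theta/2$ and $\delta=1/S$. Let $\rho$ be the distance bound of that theorem. The circuit outputs ``typical'' if the point returned lies in $B_A$ and is within distance $\rho$ of $b$. Otherwise it outputs ``exceptional''. The first property holds because $(A,b')\notin Y$ for all $b'\in B_A$. The second is the guarantee of Theorem \ref{thm:emm}.
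\end{proof}

\subsection{From 3SAT to linear equations}\label{sec:xor}

For the rest of Section \ref{sec:lower}, $n$ is large and $6n\le m\le n^2$. A left-hand side is an $m\times n$ matrix $A$ over $\mathbb F_2$ with three ones in each row. Define
\[
Y_\eta=\{(A,b)\mid\dist(Aw,b)\le\eta m\text{ for some }w\in\bits^n\}.
\]
For each pair in $Y_\eta$ we fix such a $w$ and take $(w,w,w)$ as the witness, so $\sigma=3n$. The next lemma uses Feige's reduction from 3SAT to 3XOR \cite{Feige02}.

\begin{lemma}\label{lem:xor}
Let $\epsilon\ge0$ and $\eta=\eta(n)\ge4\epsilon+13\sqrt{n/m}$. If $Y_\eta$ is $n^{O(1)}$-testable for all large $n$, then an efficient algorithm $\epsilon$-refutes random 3CNF with $m$ clauses.
\end{lemma}
\begin{proof}
For an assignment, let $l_1,l_2,l_3\in\{\pm1\}$ be the values of the literals of a clause, with $1$ meaning true. Expanding $(1-l_1)(1-l_2)(1-l_3)$ gives
\begin{equation}\label{eq:xor}
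1-l_1l_2l_3=8\cdot\mathbf 1[\text{the clause is violated}]+l_1+l_2+l_3-l_1l_2-l_1l_3-l_2l_3 .
\end{equation}
Sum each of the last six terms over the clauses. The algorithm first tries to certify that, for every assignment, all six sums are at most $4\sqrt{nm}$ in absolute value.

A quadratic sum has the form $x^TQx$, where $x\in\{\pm1\}^n$ is the assignment. Its absolute value is at most $\|Q\|=\max_{x,y\in\{\pm1\}^n}x^TQy$. By Grothendieck's inequality, semidefinite programming computes a number between $\|Q\|$ and $2\|Q\|$ in polynomial time \cite{AN06}. For a random formula and fixed $x,y$, the value $x^TQy$ is a sum of $m$ independent signs. Hence $\|Q\|\le2\sqrt{nm}$ except with probability $4^ne^{-2n}=o(1)$. The maximum of a linear sum can be computed exactly, and obeys the same bound. So the certification succeeds on a random formula with probability $1-o(1)$. If it fails, the algorithm outputs ``exceptional''.

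Otherwise the algorithm writes the conditions $l_1l_2l_3=1$, one for each clause, as a system $(A,b)$ over $\mathbb F_2$. It outputs $R(A,b)$, where $R$ is given by Theorem \ref{thm:chain}. For a random formula, $b$ is uniform and independent of $A$, which proves completeness. Suppose that $\val(\phi)\ge1-\epsilon$ and the certification succeeds. By \eqref{eq:xor}, the best assignment violates at most $4\epsilon m+12\sqrt{nm}$ equations. Since $\rho=O(\sqrt{m\log n})\le\sqrt{nm}$, every $b'$ within distance $\rho$ of $b$ satisfies $(A,b')\in Y_\eta$. Thus the output is ``exceptional''.
\end{proof}

\subsection{A layered wiring}\label{sec:layers}

Let $0<\eta\le1/100$, let $a\ge4$ be a constant, and put $D=\lfloor m/3n\rfloor\ge2$. Layer $0$ is node $0$, with $\kappa=3n^2$ positions. For $1\le\ell\le t$, layer $\ell$ has $T_\ell=nD^{\ell-1}$ nodes. We take the least $t$ for which the number $P=mT_t$ of positions in layer $t$ is at least $n^a$. Since $D\le n$ and $P\ge n^2D^t$,
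\begin{equation}\label{eq:param}
n^a\le P\le n^{a+1},\qquad t\le\frac{a\log n}{\log D}.
\end{equation}
The lists of the nodes in layer $\ell$ have total length $3nT_\ell$, which is at most the number of positions in layer $\ell-1$. We fill them by sampling those positions uniformly without replacement, independently for each layer. All positions of layer $t$ are free.

From a transcript we build, for each position $p$, a formula $\psi_p(v)$ in variables $v\in\bits^\kappa$. It is meant to compute $b[p]$ when $v$ is the key. In layer $0$, let $\psi_p(v)=v_p$. Now consider variable $i$ of a node $j\ge1$. Its three copies were encrypted with three positions $p_1,p_2,p_3$ of the previous layer. Let $\zeta_1,\zeta_2,\zeta_3$ be the corresponding bits of $\xi_j$, and define
\[
\chi_{j,i}(v)=\maj\big(\zeta_1\oplus\psi_{p_1}(v),\ \zeta_2\oplus\psi_{p_2}(v),\ \zeta_3\oplus\psi_{p_3}(v)\big).
\]
If position $p$ of node $j$ corresponds to the row of $A_j$ with ones in columns $i_1,i_2,i_3$, define
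\[
\psi_p=\chi_{j,i_1}\oplus\chi_{j,i_2}\oplus\chi_{j,i_3}.
\]
In layer $\ell$, the formula $\psi_p$ has $9^\ell$ occurrences of variables. Call a position $p$ {\em wrong} if $\psi_p(b_0)\ne b[p]$.

\begin{lemma}\label{lem:noise}
For every sequence of pairs from $Y_\eta$, with probability $1-o(1)$ at most $2\eta P$ positions of layer $t$ are wrong in the real transcript.
\end{lemma}
\begin{proof}
No position of layer $0$ is wrong. Condition on the key and on the wiring up to layer $\ell-1$, and suppose that at most a $2\eta$ fraction of layer $\ell-1$ is wrong. For a node $j$ of layer $\ell$, let $X_{j,i}$ indicate that at least two of the three positions used for variable $i$ are wrong. Then $\E X_{j,i}\le3(2\eta)^2$. If $X_{j,i}=0$, then $\chi_{j,i}(b_0)$ is the $i$'th bit of the assignment of node $j$. So a position can be wrong only if this assignment violates its equation, or the equation contains a variable with $X_{j,i}=1$. The wrong fraction of layer $\ell$ is therefore at most $\eta+V$, where
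\[
V=\sum_{j,i}\tau_{j,i}X_{j,i},\qquad\tau_{j,i}=\frac{\text{number of rows of $A_j$ that contain variable $i$}}{mT_\ell}.
\]
The weights sum to $3$, and each is at most $1/T_\ell\le1/n$. Thus $\E V\le36\eta^2\le\eta/2$.

In sampling without replacement, increasing functions of disjoint sets of draws have non-positive covariance \cite{JP83}. This applies to the $X_{j,i}$, so
\[
\Var V\le\sum_{j,i}\tau_{j,i}^2\E X_{j,i}\le36\eta^2/n.
\]
By Chebyshev's inequality, $\Pr(V>\eta)\le144/n$. A union bound over the $t=O(\log n)$ layers finishes the proof.
\end{proof}

A last majority vote removes the remaining errors. (Constraints are also grouped into examples in \cite{DS16,Daniely16}.) Let $L$ be the least odd integer with
\begin{equation}\label{eq:L}
L\ \ge\ \frac{2(a+2)\log n}{\log(1/(8\eta))},
\end{equation}
and let $M=\lfloor P/L\rfloor$. Then $L=O(\log n)$ and $M\ge n^{a-1}$. Given a transcript, choose uniformly random disjoint sets $G_1,\ldots,G_M$ of $L$ positions each from layer $t$, and independent uniform bits $y_1,\ldots,y_M$. For $p\in G_i$ put $\zeta_p=y_i\oplus b[p]$, and define
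\[
\Psi_i(v)=\maj\big(\zeta_p\oplus\psi_p(v)\ :\ p\in G_i\big).
\]
Each $\Psi_i$ has $K=9^tL$ occurrences of variables.

\begin{lemma}\label{lem:sample}
Fix any sequence of pairs from $Y_\eta$. For the real transcript, with probability $1-o(1)$ we have $\Psi_i(b_0)=y_i$ for all $i$. For the ideal transcript, $(y_1,\ldots,y_M)$ is uniform and independent of $(\Psi_1,\ldots,\Psi_M)$.
\end{lemma}
\begin{proof}
Assume the event of Lemma \ref{lem:noise}. If $\Psi_i(b_0)\ne y_i$, then more than half of $G_i$ is wrong. This has probability at most $2^L(2\eta)^{L/2}=(8\eta)^{L/2}\le n^{-a-2}$, and $M\le n^{a+1}$.

In the ideal transcript, the bits of layer $t$ are uniform and independent of the formulas $\psi_p$. So the $\zeta_p$ are uniform even given these formulas, the sets $G_i$ and the labels. The $\Psi_i$ depend on the labels only through the $\zeta_p$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:dnf}}\label{sec:proofs}

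All the proofs follow one plan. We assume an efficient learner that uses $O(N^c)$ examples at a constant accuracy $\gamma$, where $c\ge1$. In the realizable cases $\gamma=1/4$. We set
\[
N=n^3,\qquad a=3c+2,
\]
and efficiently convert the transcript into a sample of at least $n^{a-1}=nN^c$ examples in dimension $N$, padding instances with zeros. We show that the real transcript gives, with probability $1-o(1)$, a sample as in part 1 of Lemma \ref{lem:test}, and that the ideal transcript gives a sample as in part 2. The two acceptance probabilities are then at least $9/10-o(1)$ and at most $o(1)$. So $Y_\eta$ is $n^{O(1)}$-testable, and Lemma \ref{lem:xor} gives a refutation algorithm.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that Boolean formulas can be learned efficiently. Take $\eta=1/100$ and $m=\Delta n$. The formulas $\Psi_i$ all have the same shape. They differ only in their constants, of which there are $O(K)$, and in the variable that appears at each of the $K$ occurrences. Let the instance $x_i$ list the constants of $\Psi_i$ and, for each occurrence, the indicator vector in $\bits^\kappa$ of its variable. The sample is $(x_i,y_i)_{i\le M}$.

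For a fixed key $v$, we describe a Boolean formula $h_v$ with $h_v(x_i)=\Psi_i(v)$ for all $i$. The value of an occurrence is the OR of the entries of its indicator vector at the coordinates where $v$ is $1$. One layer of the construction applies a fixed function to nine values from the previous layer and nine constants. This function has a formula with $g$ leaves, for an absolute constant $g\ge9$. The majority of $L$ bits has a formula of size $L^{O(1)}$ \cite{Valiant84}. Hence $h_v$ has at most $\kappa g^tL^{O(1)}$ leaves and variables.

Let $\Delta$ be large enough that $D\ge g^{2a}$. Then $g^t\le\sqrt n$ by \eqref{eq:param}, and $\kappa g^tL^{O(1)}\le N$ for large $n$. By Lemma \ref{lem:sample}, the real sample is consistent with $h_{b_0}$ with probability $1-o(1)$, and the ideal sample has independent uniform labels. If also $13/\sqrt\Delta\le1/200$, Lemma \ref{lem:xor} gives an efficient algorithm that $\frac1{800}$-refutes random 3CNF with ratio $\Delta$. This holds for all large $\Delta$, contrary to Assumption \ref{ass:feige}.

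Pitt and Warmuth \cite{PW90} give a polynomial reduction from learning Boolean formulas to learning automata. The second claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dnf}]
Let $m=\lceil\Delta n^{1+\mu}\rceil$ for an arbitrary integer $\Delta\ge1$. For large $n$ we have $D\ge n^{\mu/2}$, so \eqref{eq:param} bounds $t$ by the constant $t_0=\lceil2a/\mu\rceil$.

{\em Part 1.} The formula $\Psi_i$ depends on at most $K$ variables. Write it as a disjunction of exactly $2^K$ terms, adding contradictory terms if necessary. The instance $x_i$ has a coordinate $(e,l)$ for each $e\le2^K$ and each of the $2\kappa$ literals $l$ over $v$. This coordinate is $1$ if the $e$'th term contains $l$. For a fixed key $v$, the DNF formula
\[
h_v(x)=\bigvee_{e\le2^K}\ \bigwedge_{l\text{ false under }v}\neg x_{(e,l)}
\]
satisfies $h_v(x_i)=\Psi_i(v)$. It has $2^K$ terms and $6n^22^K$ variables. By Lemma \ref{lem:sample}, it remains to choose $\eta$ so that $K$ is small.

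We may assume $\delta\le1$. Choose a constant $\eta\le1/100$ with $2(a+2)9^{t_0}/\log(1/(8\eta))\le\delta/4$. By \eqref{eq:L}, $K\le(\delta/2)\log n$ for large $n$. So the instances can be computed efficiently, and $h_v$ has at most $N$ variables and $N^\delta$ terms. Lemma \ref{lem:xor} applies with $\epsilon=\eta/8$. As $\epsilon$ does not depend on $\Delta$, this contradicts Assumption \ref{ass:mu}.

Under the exact assumption, take $\eta=13n^{-\mu/2}$ and $\epsilon=0$. Now $L$ is bounded by a constant, and so is $K$. Thus $2^K\le r(N)$ for large $n$, and we get a contradiction in the same way.

The complement of a DNF formula with $r$ terms is an intersection of $r$ halfspaces, which gives the claims about intersections.

{\em Part 2.} Take $\eta=1/100$, $k=9^{t_0}$ and $\gamma=2^{-k-3}$. We create one example for each position $p$ of layer $t$. Let $J_p$ be a set of exactly $k$ key coordinates, obtained by adding to the variables of $\psi_p$ the first unused coordinates. Choose a uniform pattern $\alpha_p\in\bits^{J_p}$, independently for each $p$. The instance $x_p$ has entry $(-1)^{\alpha_p(i)}$ at each $i\in J_p$, and is zero elsewhere. The label is $y_p=1$ if $\psi_p(\alpha_p)=b[p]$, and $y_p=-1$ otherwise. For the ideal transcript, the labels are uniform and independent of the instances.

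Fix a real transcript and a key for which the event of Lemma \ref{lem:noise} holds. Let $E_p$ indicate that $\alpha_p$ agrees with $b_0$ on $J_p$. The halfspace
\[
h(x)=\sign\Big(\sum_{i\le\kappa}(-1)^{b_0(i)}x_i-k+\tfrac12\Big)
\]
satisfies $h(x_p)=2E_p-1$. Therefore
\[
\frac1P\sum_py_ph(x_p)+\frac1P\sum_py_p=\frac2P\sum_py_pE_p .
\]
The expectation of $y_pE_p$ is $-2^{-k}$ if $p$ is wrong, and $2^{-k}$ otherwise. So the right side has expectation at least $2(1-4\eta)2^{-k}$. By Hoeffding's inequality it is at least $2^{-k}$ with probability $1-o(1)$. In that case either $h$ or the constant halfspace $1$ has correlation at least $2^{-k-1}$ with the labels, and hence error at most $\frac12-2\gamma$. Lemma \ref{lem:xor}, with $\epsilon=1/800$, contradicts Assumption \ref{ass:mu}.

{\em Part 3.} An efficient agnostic learner uses $O(N^c)$ examples at every constant accuracy, with $c$ independent of the accuracy. Repeat Part 2 for this $c$, and encode $\alpha_p$ by the indicator vector in $\bits^{2\kappa}$ of the $k$ literals that it makes true. Then $E_p=1$ exactly when this vector vanishes at all the literals that are false under $b_0$. So $h$ becomes a conjunction, and the constant $1$ is the empty conjunction. Both are also halfspaces.
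\end{proof}

\section{Upper bounds from a learner for circuits}\label{sec:upper}

Theorem \ref{thm:chain} does not depend on the structure of 3SAT. Call a class {\em succinct with description length $s=s(n)$} if it has the form $\ch_n=\{h_w\mid w\in\bits^s\}$ over $\bits^n$, where $1\le s\le\poly(n)$ and the map $(w,x)\mapsto h_w(x)$ has polynomial-size circuits. Exhaustive search learns such a class agnostically from $O(s/\epsilon^2)$ examples. If circuits can be learned efficiently at all, an efficient algorithm matches this bound.

\begin{theorem}\label{thm:upper}
The following statements are equivalent.
\begin{itemize}
\item Some efficient algorithm learns circuits.
\item For every succinct class with description length $s$, some efficient algorithm learns it agnostically to accuracy $\epsilon$ using $O(s/\epsilon^2)$ examples.
\end{itemize}
\end{theorem}

The proof is in the appendix. As an example, the lower bound of \cite{DLS13} holds for halfspaces with $\pm1$ weights, which form a succinct class with $s=n$. By Theorem \ref{thm:upper}, any superlinear lower bound for efficiently learning this class at constant accuracy, under any assumption, implies that circuits are hard to learn.

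\section{Discussion}

We have shown that the number of constraints in a hard refutation problem does not limit the lower bounds that can be derived from it. The assumptions that were used to separate $n$ examples from $n^{1+\mu}$ already imply, in their non-uniform form, superpolynomial lower bounds for several central classes. The number of constraints matters in a different way: it determines the depth of the construction, and so the complexity of the class that is shown to be hard.

{\bf Open questions.} Does Feige's assumption imply that DNF is hard to learn? With linearly many clauses, our labels depend on a small power of $n$ key bits, while the conversion to DNF can afford only $O(\log n)$. Can the reduction be made uniform? The advice in Theorem \ref{thm:chain} is computed from hard instances and their witnesses, and we do not know how to find these. Finally, our bound for agnostic learning of halfspaces concerns a small additive error. It would be interesting to derive the hardness of constant-factor approximation \cite{Daniely16} from 3SAT as well.

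\appendix

\section{Proof of Theorem \ref{thm:upper}}

Circuits form a succinct class, so the second statement implies the first. Assume from now on that circuits can be learned efficiently. We use two lemmas, which are proved in Section \ref{sec:lemmas}. The first says that Theorem \ref{thm:chain} applies as soon as the witness is one bit shorter than the right-hand side that it determines.

\begin{lemma}\label{lem:onebit}
Let $m\ge2$, and let $G:\ca\times\bits^{m-1}\to\bits^m$ be computed by a circuit of size $Q$. Then the set $Y$ of all pairs $(A,G(A,z))$ is $Q^{O(1)}$-testable.
\end{lemma}

The second lemma turns the resulting refutation algorithm into a predictor. The predictor receives instances $x_1,\ldots,x_m$ in advance. For $i=1,\ldots,m$ it guesses the label $y_i\in\{\pm1\}$ and is then told its value.

\begin{lemma}\label{lem:online}
Let $\ch_n$ be succinct with description length $s$. There is a randomized predictor of size $\poly(n,m)$ whose expected fraction of mistakes, on every sequence $Z$ of $m$ labeled examples, is at most $\Err_Z(\ch_n)+\beta$, where $\beta=O\big(\sqrt{(s+\log(nm))/m}\big)$.
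\end{lemma}

We now deduce the theorem. Let $0<\epsilon\le1$. If $s\le\log(2n/\epsilon)$, exhaustive search is efficient. Otherwise take $m=\lceil s/\epsilon^2\rceil$. Then $\log(nm)=O(s)$, so $\beta=O(\epsilon)$. We pass from the predictor to a learner by the two-martingale argument of \cite{ACSZ23,DKY25}.

For a sample $Z$ of at least $m-1$ examples, define a randomized hypothesis $\Pi_Z$ as follows. On input $x$, choose $m-1$ examples of $Z$ without replacement, add $x$, and put the $m$ instances in uniformly random order. Run the predictor until it guesses the label of $x$, and output this guess. The distribution of the output does not depend on the order of $Z$.

Draw $2m$ examples from $\cd$, let $Z_j$ consist of the first $j$, and let $h^*\in\ch_n$ minimize $\Err_\cd$. For $m<j\le2m$ define three quantities, each averaged over the coins of $\Pi$:
\begin{itemize}
\item $e_j$ is the error of $\Pi_{Z_{j-1}}$ on $\cd$;
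\item $f_j$ is the error of $\Pi_{Z_{j-1}}$ on the $j$'th example;
\item $o_j$ is the average over $i\le j$ of the error on the $i$'th example, when $\Pi$ is given the rest of $Z_j$.
\end{itemize}
The experiment that defines $o_j$ runs the predictor on a uniformly random ordered $m$-subset of $Z_j$, and examines a uniformly random round. So Lemma \ref{lem:online} gives $o_j\le\Err_{Z_j}(h^*)+\beta$.

We have $\E[f_j\mid Z_{j-1}]=e_j$, so the variables $e_j-f_j$ are orthogonal. Next, condition on $Z_j$ as a multiset and on all later examples. Then $f_j$ has expectation $o_j$, while $f_{j'}-o_{j'}$ is determined for every $j'>j$. So the variables $f_j-o_j$ are orthogonal too. It follows that the averages over $j$ of $e_j-f_j$ and of $f_j-o_j$ each have second moment at most $1/m$. The same bound holds for the average of $\Err_{Z_j}(h^*)-\Err_\cd(h^*)$, since it holds for each term. By Chebyshev's inequality, with probability at least $0.97$,
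\[
\bar e:=\frac1m\sum_{j=m+1}^{2m}e_j\ \le\ \Err_\cd(\ch_n)+\beta+\frac{30}{\sqrt m}=\Err_\cd(\ch_n)+O(\epsilon).
\]

Choosing $j$ and the coins of $\Pi_{Z_{j-1}}$ at random gives a deterministic circuit with expected error $\bar e$. By Markov's inequality, its error is at most $\bar e+\epsilon$ with probability at least $\epsilon/2$. Among $\lceil8/\epsilon\rceil$ independent choices, one has this property with probability at least $0.98$. Using $O(\log(2/\epsilon)/\epsilon^2)=O(s/\epsilon^2)$ fresh examples, we select with probability at least $0.99$ a candidate whose error is within $\epsilon$ of the best. The learner therefore has error $\Err_\cd(\ch_n)+O(\epsilon)$ with probability at least $9/10$. Rescaling $\epsilon$ proves the theorem. \qed

\subsection{Proofs of Lemma \ref{lem:onebit} and Lemma \ref{lem:online}}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:onebit}]
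The witness of $(A,b)$ is any $z$ with $G(A,z)=b$. Take $\kappa=m$, and number the positions consecutively, so that node $j\ge0$ holds positions $jm+1,\ldots,(j+1)m$. We use the single wiring
\[
I_j=\big((j-1)(m-1)+1,\ \ldots,\ j(m-1)\big).
\]
It leaves $T+m$ positions free. In the real transcript,
\begin{equation}\label{eq:decode}
b_j=G\big(A_j,\ \xi_j\oplus(b[p])_{p\in I_j}\big).
\end{equation}

Call the nodes that meet $I_j$ the {\em parents} of $j$. They have indices smaller than $(1-1/m)j$. So the wiring is valid, and every chain of parents reaches node $0$ within $d=\lceil m\ln T\rceil$ steps. The lists of $i$ consecutive nodes cover $i(m-1)$ consecutive positions, and so meet at most $i+1$ consecutive nodes. Hence the $i$'th generation of ancestors of a node has at most $i+1$ members, and a node has $O(d^2)$ ancestors in all.

By \eqref{eq:decode}, each free bit $b[p]$ therefore equals $C_p(b_0)$, where $C_p$ is a circuit of size $O(Qd^2)$. This circuit is built efficiently from the left-hand sides and the ciphertexts alone. Form the sample whose instances are the descriptions of the $C_p$ and whose labels are the $b[p]$. For the real transcript it is consistent with a universal circuit in which $b_0$ is hardwired. That circuit has size $N\le(Q\log T)^{O(1)}$. For the ideal transcript the labels are uniform and independent of the instances.

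Suppose that the learner for circuits uses at most $N^c$ examples at accuracy $1/4$. Take $T=Q^a$, with the constant $a$ large enough that $T\ge100N^c$. By Lemma \ref{lem:test}, the real transcript is accepted with probability at least $9/10$, and the ideal one with probability at most $e^{-100/32}<1/10$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:online}]
Put $\lambda=\sqrt{m(s+1)}$. We may assume $\lambda\le m/2$, since otherwise the claim is trivial. By Hoeffding's inequality, at most $2^me^{-2(s+1)}\le2^{m-s-1}$ strings in $\bits^m$ have weight at most $m/2-\lambda$. The $i$'th of them in lexicographic order can be computed in polynomial time from binomial coefficients.

For $A=(x_1,\ldots,x_m)$, write $h_w(A)$ for the vector of values $h_w(x_i)$. Define $G(A,(w,i))$ to be $h_w(A)$ with the coordinates in the support of the $i$'th string flipped. If $i$ is out of range, flip nothing. The pair $(w,i)$ has $m-1$ bits, so Lemma \ref{lem:onebit} applies. Its set $Y$ consists of the pairs $(A,b)$ in which $b$ is within distance $m/2-\lambda$ of some $h_w(A)$. Theorem \ref{thm:chain} gives a circuit $R$ of size $\poly(n,m)$, with $\rho=O(\sqrt{m\log(nm)})$.

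We now write labels as signs. Fix $A$ and $w$, and let $h=h_w(A)$ and $\Gamma=2\lambda+2\rho$. For $u\in\{\pm1\}^m$, let $\Phi(u)$ be the probability that $R(A,u)$ is ``exceptional''. If $\inner{h,u}\ge\Gamma$, then $\dist(h,u)\le m/2-\lambda-\rho$, and so $\Phi(u)=1$. Therefore, for all $u\in\{\pm1\}^m$,
\begin{equation}\label{eq:potential}
\inner{h,u}\le m\,\Phi(u)+\Gamma .
\end{equation}
Extend $\Phi$ multilinearly to $[-1,1]^m$. By averaging, \eqref{eq:potential} holds on the whole cube. The second property of $R$ gives $\Phi(0)\le1/m$.

The predictor estimates derivatives of $\Phi$ by random completion, as in \cite{CS11}. It clips them to $[-1,1]$ by a variant of the constraint reduction of \cite{CO18}. It maintains numbers $u_1,u_2,\ldots\in\{-1,0,1\}$, and acts as follows in round $i$.
\begin{enumerate}
\item Let
\[
W_i=\tfrac m2\big(\Phi(u_1,\ldots,u_{i-1},1,0,\ldots,0)-\Phi(u_1,\ldots,u_{i-1},-1,0,\ldots,0)\big).
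\]
Compute an estimate $\hat W_i$ with $\E|\hat W_i-W_i|\le1/m$. This takes $O(m^4)$ runs of $R$, with the zeros replaced by random signs.
\item Let $p_i$ be the point of $[-1,1]$ nearest to $\hat W_i$. Guess a random sign with expectation $p_i$.
\item On receiving $y_i$, set $u_i=0$ if $y_i\hat W_i>1$, and $u_i=y_i$ otherwise.
\end{enumerate}
The predictor does not depend on $w$. By multilinearity, $\sum_iu_iW_i$ telescopes to $m(\Phi(u)-\Phi(0))$. With \eqref{eq:potential} this gives
\[
\sum_iu_i(h_i-W_i)\le\Gamma+1.
\]
In every round we also have $y_i(h_i-p_i)\le u_i(h_i-\hat W_i)$. Indeed, if $y_i\hat W_i>1$, the left side is $y_ih_i-1\le0$ and the right side is $0$. Otherwise $u_i=y_i$ and $y_ip_i\ge y_i\hat W_i$. Summing and taking expectations,
\[
\E\sum_i\frac{1-y_ip_i}2\ \le\ \sum_i\frac{1-y_ih_i}2+\frac{\Gamma+2}2 .
\]
The left side is the expected number of mistakes of the predictor, and the sum on the right is the number of mistakes of $h_w$. The lemma follows with $\beta=(\lambda+\rho+1)/m$.
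\end{proof}

\end{document}
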